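\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\stackrel{\mathcal D}{\to}}
\newcommand{\tl}{\hat\tau_{n,\mathrm{LSE}}}
\newcommand{\tm}{\hat\tau_{n,\mathrm{MLE}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Common change point estimation in panel data:\\ a short martingale proof of the rate and the limit laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bhattacharjee, Banerjee and Michailidis on the convergence rate and the three limiting regimes of the least squares estimator of a common break in independent panel data. An exact identity writes the criterion as a weighted random walk plus a remainder, and Doob's inequality controls both. The same bound yields the rate, in finite sample form, and the limit laws. We then treat maximum likelihood by scoring each observation against the fit to its predecessors. Here the original hypotheses need amending, as two counterexamples show. Under the amended hypotheses, maximum likelihood requires only the signal-to-noise condition of least squares.
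\end{abstract}

\noindent\textbf{Key words and phrases.} panel data, common break, least squares, maximum likelihood, Doob's inequality.

\section{Introduction}

When the distributions on both sides of a change point are known, the natural estimator of its location maximizes a two-sided random walk with negative drift. This observation goes back to \citet{hinkley}. Much of the later theory shows that estimating the two distributions does not alter the limit. In a panel this is delicate, because the number of estimated parameters grows with the number of series.

\citet{bai10} studied the least squares estimator of a break common to $m$ series of length $n$. \citet{bbm}, henceforth BBM, obtained its rate and its three limiting regimes under bounded fourth moments and the condition $n\Delta^2/m\to\infty$, where $\Delta$ is the Euclidean norm of the jump. They stated parallel results for maximum likelihood under the stronger condition $\sqrt n\,\Delta^2/m\to\infty$.

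Our main objective is a short proof of the least squares result, Theorems 2.1 and 2.2 of BBM. The idea is to regard the squared norm of the partial sums of the noise, once centered, as a single real martingale. Each step of the random walk has mean and variance of order $\Delta^2$. Estimating the means adds a martingale whose steps have variance $O(m/n)$, and a drift that is $o_P(\Delta^2)$ per step when $m/n=o(\Delta^2)$. This last condition is exactly the signal-to-noise condition.

The same reasoning applies to maximum likelihood, and it removes the stronger signal-to-noise condition. We do not treat BBM's extensions to dependent data or to adaptive inference.

\medskip\noindent\textbf{Problem Formulation:}
The variables $X_{kt}$, $1\le k\le m=m(n)$, $1\le t\le n$, are independent, and their laws may depend on $n$. For each $k$, the law of $X_{kt}$ is the same for all $t\le s$ and the same for all $t>s$. The break date $s=n\tau_n$ and its estimators lie in
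\[
J=\{j\in\mathbb Z:\ c^*n<j<(1-c^*)n\},
\]
where $c^*>0$ is fixed. We always write a candidate date as $j=s+h\in J$. Ties in the definition of an estimator may be broken by any rule. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

\medskip
Section~\ref{sec:lse} states the least squares results, which are proved in Sections~\ref{pf:rate} and~\ref{pf:law}. Section~\ref{sec:mle} states the likelihood results, which are proved in Sections~\ref{pf:mrate} and~\ref{pf:mlaw}. The four theorems carry the same numbers as in BBM.

\section{Least squares estimation of the common break}\label{sec:lse}

Let $X_t=(X_{1t},\dots,X_{mt})$ have mean $\mu_1$ for $t\le s$ and mean $\mu_2\ne\mu_1$ for $t>s$. Denote the variances of $X_{kt}$ in the two periods by $\sigma_{1k}^2$ and $\sigma_{2k}^2$, and put
\[
\varepsilon_t=X_t-EX_t,\qquad \delta=\mu_2-\mu_1,\qquad \Delta=\|\delta\|,\qquad \rho=\frac{m}{n\Delta^2}.
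\]
The estimator $n\tl$ minimizes over $j\in J$ the residual sum of squares
\[
Q(j)=\sum_{t\le j}\|X_t-\bar X_{1:j}\|^2+\sum_{t>j}\|X_t-\bar X_{j+1:n}\|^2,
\]
where the bars denote segment averages.

\medskip\noindent\textbf{Rate of convergence.} The two basic assumptions are the following.

\smallskip\noindent\textbf{(A1)} $\sup_{k,t,n}E\varepsilon_{kt}^4<\infty$.

\noindent\textbf{(SNR1)} $\rho\to0$.

\begin{theorem}[Least squares convergence rate]\label{thm:rate}
Under (A1), for all $n$ and all $x>0$,
\[
P\big(n\Delta^2|\tl-\tau_n|\ge x\big)\le C\Big(\frac1x+\rho\Big),
\]
where $C$ depends only on $c^*$ and the bound in (A1). In particular, (SNR1) implies $n\Delta^2(\tl-\tau_n)=O_P(1)$.
\end{theorem}

\noindent\textbf{Asymptotic distribution.} Regime (a), in which $\Delta\to\infty$, needs no further assumption.

\medskip\noindent\textbf{Regime (b): $\Delta\to0$, assumptions.}

\noindent\textbf{(A0)} $n\Delta^2\min(\tau_n-c^*,\,1-c^*-\tau_n)\to\infty$.

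\noindent\textbf{(A2)} $\Delta^{-2}\sum_k\delta_k^2\sigma_{1k}^2\to\gamma_L^2$ and $\Delta^{-2}\sum_k\delta_k^2\sigma_{2k}^2\to\gamma_R^2$.

\noindent\textbf{(A3)} $\inf_{i,k,n}\sigma_{ik}^2>0$.

\medskip\noindent\textbf{Regime (c): $\Delta\to c\in(0,\infty)$, assumptions.} Let $\K_0$ index the series with $\lim\delta_k\neq0$, and let $\K_n$ index the others.

\smallskip\noindent\textbf{(A4)} $\K_0$ is a finite set that does not depend on $n$.

\noindent\textbf{(A5)} $\tau_n\to\tau^*\in(c^*,1-c^*)$. For $k\in\K_0$, we have $X_{k1}\dto X_{1k}^*$, $X_{kn}\dto X_{2k}^*$ and $\mu_{ik}\to\mu_{ik}^*=EX_{ik}^*$.

\noindent\textbf{(A6)} $\sum_{k\in\K_n}\delta_k^2\to c_1^2$, \ $\sum_{k\in\K_n}\delta_k^2\sigma_{1k}^2\to\gamma_L^{*2}$ \ and \ $\sum_{k\in\K_n}\delta_k^2\sigma_{2k}^2\to\gamma_R^{*2}$.

\noindent\textbf{(A7)} $\max_{k\in\K_n}|\delta_k|\to0$.

\medskip
Let $B$ be a two-sided standard Brownian motion. Take the $X_{ik}^*$ and a standard normal variable $\mathcal N$ to be independent. A \emph{two-sided walk with steps} $(Y^L,Y^R)$ is a process $Z$ on $\mathbb Z$ with $Z(0)=0$ and independent increments, such that for $h\ge1$ the step $Z(h)-Z(h-1)$ is distributed as $Y^R$ and the step $Z(-h)-Z(1-h)$ as $Y^L$.

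\begin{theorem}[Least squares asymptotic distributions]\label{thm:law}
Assume (A1) and (SNR1).

\smallskip\noindent\textbf{(a)} If $\Delta\to\infty$, then $P(\tl=\tau_n)\to1$.

\smallskip\noindent\textbf{(b)} If $\Delta\to0$ and (A0), (A2), (A3) hold, then
\[
n\Delta^2(\tl-\tau_n)\dto\argmax_{x\in\mathbb R}\Big(-\frac{|x|}2+\gamma_LB_x\mathbf 1_{\{x\le0\}}+\gamma_RB_x\mathbf 1_{\{x>0\}}\Big).
\]

\noindent\textbf{(c)} Let $\Delta\to c>0$ and let (A3)--(A7) hold. Let $Z$ be the two-sided walk with steps
\begin{align*}
Y^L&=-\frac{c_1^2}2+\gamma_L^*\mathcal N+\frac12\sum_{k\in\K_0}\big[(X_{1k}^*-\mu_{1k}^*)^2-(X_{1k}^*-\mu_{2k}^*)^2\big],\\
Y^R&=-\frac{c_1^2}2+\gamma_R^*\mathcal N+\frac12\sum_{k\in\K_0}\big[(X_{2k}^*-\mu_{2k}^*)^2-(X_{2k}^*-\mu_{1k}^*)^2\big].
\end{align*}
Then, for every $F\subset\mathbb Z$,
\begin{equation}\label{eq:ties}
\limsup_n P\big(n(\tl-\tau_n)\in F\big)\le P(Z\text{ has a maximizer in }F).
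\end{equation}
In particular, $n(\tl-\tau_n)\dto\argmax Z$ whenever the maximizer of $Z$ is almost surely unique, as it is if $c_1>0$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:law}.}
Assumptions (A1)--(A7) and (SNR1) are those of BBM, and multiplying by $\Delta^2\to c^2$ gives their normalization in (c). The statement differs from theirs in three places, and each difference is forced.

First, (A0) is tacit in BBM. It follows from (SNR1) whenever $\tau_n$ stays away from the ends of the search interval. It is also necessary for (b), because the limit is unbounded in both directions while $\tl$ is confined to $(c^*,1-c^*)$.

Second, BBM write the process in (c) as $D+C+A$, where $A$ is the contribution of $\K_0$. Their $A$ drifts upwards. The correct process is $D+C-A/2$, with the step from $0$ to $1$ treated like the other steps to the right. The factor $-1/2$ appears in their sequel \citep{bbm19}.

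Third, if $c_1=0$ and the data are discrete, then $Z$ may have several maximizers and $\argmax Z$ is not defined. Inequality \eqref{eq:ties} covers this case too.

\subsection{Connections to earlier results and proofs}

BBM derive the rate from a general theorem on M-estimators. To apply it they expand the criterion into sixteen products and bound their means and variances in two lemmas. They then estimate the products again for the limit law. Their passage from variances to suprema applies Doob's inequality to the whole centered criterion, for which no martingale property is shown. Here the identity \eqref{eq:id} and the single variance bound \eqref{eq:var} replace the expansion, both lemmas and the general rate theorem.

Related results concern other hypotheses or other estimators. The limit law of \citet{bai10} assumes $m\log\log n/n\to0$. \citet{bbm19} allow dependence, with stationary linear noise. \citet{hhrw} use (SNR1) and moments of order above four for an unweighted CUSUM estimator. \citet{ws} reach weaker signals with a U-statistic criterion, and \citet{kaul} obtain limits of both types for a plug-in estimator under sub-Gaussian or subexponential noise. \citet[Proposition 4.2]{rpr} give a short localization argument that includes least squares. It rests on Gaussian concentration and chaining, requires Gaussian noise with a common variance, and concerns the rate only.

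Our tools are classical. Lemma~\ref{lem} is a form of the inequality of \citet{hr}, which \citet{bai94} used to date breaks; see \citet{ga} for a related use in Hilbert space. The martingale structure of the squared norm of a sum is familiar from high-dimensional testing \citep{bs}. The last step of Section~\ref{pf:law} is the usual argmax argument \citep[Theorem 3.2.2]{vw}, in the form of \citet{ferger} that allows ties. What we contribute is an arrangement in which these tools suffice.

\section{Maximum likelihood estimation of the common break}\label{sec:mle}

Let $\{p_\lambda:\lambda\in\Lambda\subset\mathbb R^d\}$ be a fixed family of densities, and put $\ell(x,\lambda)=\log p_\lambda(x)$. Suppose that $X_{kt}$ has parameter $\theta_k$ for $t\le s$ and $\eta_k$ for $t>s$. Now $\delta_k=\eta_k-\theta_k$ and $\Delta^2=\sum_k\|\delta_k\|^2>0$, and $\rho$, $\K_0$, $\K_n$ are defined from these as before. For $\lambda\in\Lambda^m$ write $\ell_t(\lambda)=\sum_k\ell(X_{kt},\lambda_k)$. The estimator $n\tm$ maximizes over $j\in J$
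\[
L(j)=\sup_\lambda\sum_{t\le j}\ell_t(\lambda)+\sup_\lambda\sum_{t>j}\ell_t(\lambda).
\]
Derivatives are taken in $\lambda$, and $\preceq$ is the order on symmetric matrices.

\smallskip\noindent\textbf{(M1)} $\Lambda$ is convex. The densities have a common support, on which $\ell$ is twice continuously differentiable in $\lambda$. Under $p_\lambda$, the score $\nabla\ell(X,\lambda)$ has mean zero, covariance $I(\lambda)=-E_\lambda\nabla^2\ell(X,\lambda)$, and a fourth moment bounded in $\lambda$.

\smallskip\noindent\textbf{(M2)} There is a positive semidefinite matrix function $G$ such that, for all $x$ and $\lambda$,
\[
\kappa G(x)\preceq-\nabla^2\ell(x,\lambda)\preceq G(x),\qquad \kappa\,\mathrm{Id}\preceq E_\lambda G(X)\preceq C\,\mathrm{Id}.
\]
Under $p_\lambda$, the entries of $G(X)-E_\lambda G(X)$ are sub-Gaussian, uniformly in $\lambda$.

\smallskip\noindent\textbf{(M3)} Either $\Delta$ is bounded, or $\Lambda$ is bounded, or $\nabla^2\ell(x,\lambda)$ does not depend on $x$.

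\smallskip
Under (M2), $\ell$ and $\nabla\ell$ extend continuously to the closure of $\Lambda$, and maximizers are taken there. By concavity, any root of the likelihood equations in $\Lambda$ is a maximizer.

\begin{theorem}[MLE convergence rate]\label{thm:mrate}
Assume (M1)--(M3), (SNR1) and $\log m=o(n)$. Then, uniformly in $x>0$,
\[
P\big(n\Delta^2|\tm-\tau_n|\ge x\big)\le C/x+o(1).
\]
\end{theorem}

\noindent The nondegenerate limits use two more assumptions.

\smallskip\noindent\textbf{(M4)} $\|\nabla^2\ell(x,\lambda)-\nabla^2\ell(x,\lambda')\|\le G_3(x)\|\lambda-\lambda'\|$, where $\sup_\lambda E_\lambda G_3(X)<\infty$.

\smallskip\noindent\textbf{(M5)} $\tau_n\to\tau^*\in(c^*,1-c^*)$, and $p_\lambda(x)$ is jointly continuous. For $k\in\K_0$, we have $\theta_k\to\theta_k^*\in\Lambda$, $\eta_k\to\eta_k^*\in\Lambda$, $X_{k1}\dto X_{1k}^*\sim p_{\theta_k^*}$ and $X_{kn}\dto X_{2k}^*\sim p_{\eta_k^*}$.

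\begin{theorem}[MLE asymptotic distributions]\label{thm:mlaw}
Assume (M1), (M2) and (SNR1).

\smallskip\noindent\textbf{(a)} If $\Delta\to\infty$, (M3) holds and $\log m=o(n)$, then $P(\tm=\tau_n)\to1$.

\smallskip\noindent\textbf{(b)} If $\Delta\to0$, (A0) and (M4) hold, and $\Delta^{-2}\sum_k\delta_k^\top I(\theta_k)\delta_k\to\gamma^2$, then
\[
n\Delta^2(\tm-\tau_n)\dto\gamma^{-2}\argmax_{x\in\mathbb R}\big(-|x|/2+B_x\big).
\]

\noindent\textbf{(c)} Let $\Delta\to c>0$, let (A4), (A7), (M4), (M5) hold, and let $\sum_{k\in\K_n}\delta_k^\top I(\theta_k)\delta_k\to\gamma^{*2}$. Then \eqref{eq:ties} holds for $\tm$ and the two-sided walk $Z$ with steps
\[
Y^L=-\frac{\gamma^{*2}}2+\gamma^*\mathcal N+\sum_{k\in\K_0}\log\frac{p_{\eta_k^*}}{p_{\theta_k^*}}(X_{1k}^*),\qquad
Y^R=-\frac{\gamma^{*2}}2+\gamma^*\mathcal N+\sum_{k\in\K_0}\log\frac{p_{\theta_k^*}}{p_{\eta_k^*}}(X_{2k}^*).
\]
In particular, $n(\tm-\tau_n)\dto\argmax Z$ whenever the maximizer is almost surely unique, as it is if $\gamma^*>0$.
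\end{theorem}

\noindent\textbf{Discussion of Theorems~\ref{thm:mrate} and~\ref{thm:mlaw}.}
Condition (SNR1) is weaker than BBM's condition for the likelihood by a factor $\sqrt n$. The regularity conditions, however, are not literally theirs. We make explicit the convexity of $\Lambda$ and the uniformity of the constants, and we correct the sign of the $\K_0$ term in (c). There are two substantive changes.

Their (B5) bounds only $\sup_\lambda|\nabla^2\ell|$ from below, entry by entry. Their proof, written for $d=1$, uses a lower bound at every $\lambda$. Condition (M2) states this bound in matrix form.

Condition (M3) is new. It is automatic in regimes (b) and (c). The last two examples below show that neither change can simply be omitted.

\subsection{Illustrative examples}

\begin{Example}[Exponential families]
Let $p_\lambda(x)=e^{\lambda x-\psi(\lambda)}p(x)$ for $\lambda$ in an interval, bounded or not. Suppose that $\kappa\le\psi''\le C$, that $|\psi'''|\le C$, and that the central fourth moments are bounded. Then (M1)--(M4) hold with $G$ and $G_3$ constant.
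\end{Example}

\begin{Example}[Vanishing curvature]
The family $N(\lambda^3,1)$, $|\lambda|\le1$, satisfies the printed regularity conditions of BBM's Theorem 3.1, since $\sup_\lambda|\ell''(x,\lambda)|\asymp1+|x|$. Take $m=1$, $\theta=0$ and $\eta=n^{-1/5}$, so that $\sqrt n\,\Delta^2\to\infty$. The Kullback--Leibler divergence between this sample and one with no break is at most $n^{-1/5}$. Hence no estimator is consistent at two different break fractions, and the printed theorem fails.
\end{Example}

\begin{Example}[Unbounded jumps]
Let $\Lambda=\mathbb R$. With probability $\pi_i(\lambda)=\alpha\exp\{-(\lambda-4^i)^2/4^i\}$ we observe only a label $i\ge1$, and otherwise we observe an $N(\lambda,1)$ variable. The sum $\sum_i\pi_i$ and its first two derivatives are uniformly $O(\alpha)$. So for small $\alpha$ we have $-\ell''\in[1/2,2]$ on the normal part and $-\ell''=2\cdot4^{-i}$ at label $i$, and (M1) and (M2) hold with $G>0$. Take $m=1$, $\theta=4^n$ and $\eta=4^n+2^n$. Label $n$ has probability at least $\alpha/e$ under both parameters. Hence the dates $s$ and $s+1$ cannot be distinguished with probability tending to one, although $\Delta\to\infty$.
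\end{Example}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

Write $\M_v(h)$ for any sum of a bounded number of terms $|M_{s+h}-M_s|$ of the following kind: $M$ is a martingale, in forward or in reversed time, on an interval of integers containing $s$, and $E(M_t-M_{t-1})^2\le Cv$. Different terms may use different filtrations.

\begin{lemma}\label{lem}
For all $r,b>0$,
\[
E\max_{|h|\le r}\M_v(h)^2\le Crv,\qquad
P\big(\M_v(h)\ge b|h|\text{ for some }|h|\ge r\big)\le\frac{Cv}{b^2r}.
\]
\end{lemma}

\begin{proof}
The window $|j-s|\le r$ contains at most $2r$ increments. If $p$ is its first index in the time direction of $M$, then $|M_j-M_s|\le2\max_i|M_i-M_p|$ on the window. Doob's $L^2$ inequality now gives the first bound. For the second, apply Markov's inequality on each block $2^ir\le|h|<2^{i+1}r$, $i\geq0$, and add the resulting bounds $C2^{i+1}rv/(b2^ir)^2$.
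\end{proof}

\noindent\textbf{The identity.} Put $S_j=\sum_{t\le j}\varepsilon_t$, $T_j=\sum_{t>j}\varepsilon_t$, and
\[
D(h)=\frac{Q(s)-Q(j)}2,\qquad W(h)=-\frac{|h|\Delta^2}2-\langle\delta,S_j-S_s\rangle,\qquad N_j=\frac{\|S_j\|^2}j+\frac{\|T_j\|^2}{n-j}.
\]
The error $\hat h=n(\tl-\tau_n)$ maximizes $D$, and $W$ is what $D$ would be if the means were known. Let $h\ge0$. Centering the first segment at $\mu_1$ and the second at $\mu_2$ gives
\[
Q(j)=\sum_{t=1}^n\|\varepsilon_t\|^2-2W(h)-\frac{\|S_j+h\delta\|^2}j-\frac{\|T_j\|^2}{n-j}.
\]
Since $\|S_j+h\delta\|^2=\|S_j\|^2+2h\langle\delta,S_s\rangle-2hW(h)$, we obtain
\begin{equation}\label{eq:id}
D(h)=w(h)W(h)+R(h),\qquad w(h)=\frac sj,\quad R(h)=\frac hj\langle\delta,S_s\rangle+\frac{N_j-N_s}2.
\end{equation}
For $h\le0$, reversing time gives the same identity with $w(h)=\frac{n-s}{n-j}$ and with $\frac h{n-j}\langle\delta,T_s\rangle$ as the first term of $R$. In both cases $c^*\le w(h)\le1$ and $1-w(h)\le|h|/(c^*n)$.

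\medskip\noindent\textbf{The remainder.} The process $M_j=(\|S_j\|^2-E\|S_j\|^2)/n$ is a martingale. By independence of the series and (A1),
\begin{equation}\label{eq:var}
E(M_t-M_{t-1})^2=\frac1{n^2}\sum_{k=1}^m\Var\big(2S_{k,t-1}\varepsilon_{kt}+\varepsilon_{kt}^2\big)\le\frac{Cm}n=C\rho\Delta^2 .
\end{equation}
Moreover,
\[
\frac{\|S_j\|^2}j-\frac{\|S_s\|^2}s=\frac nj(M_j-M_s)+\frac{E\|S_j\|^2-E\|S_s\|^2}j-\frac{h\|S_s\|^2}{js},
\]
and the middle term is at most $Cm|h|/n=C\rho\Delta^2|h|$ in absolute value. The same statements hold for $T$ in reversed time. Put $\nu=(\|S_s\|+\|T_s\|)/(n\Delta)$, so that $E\nu^2\le C\rho$. Bounding the first term of $R$ by Cauchy--Schwarz, we get
\begin{equation}\label{eq:R}
|R(h)|\le C(\rho+\nu+\nu^2)\,\Delta^2|h|+\M_{\rho\Delta^2}(h).
\end{equation}

\noindent\textbf{The rate.} We may assume that $\rho$ is below a small constant, since the theorem is otherwise trivial. By Markov's inequality, the coefficient $C(\rho+\nu+\nu^2)$ is then at most $c^*/4$ outside an event of probability $O(\rho)$. The term $|\langle\delta,S_j-S_s\rangle|$ is of the form $\M_{\Delta^2}(h)$. So outside that event, \eqref{eq:id} and \eqref{eq:R} give, with $\kappa=c^*/4$,
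\begin{equation}\label{eq:global}
D(h)\le-\kappa\Delta^2|h|+\M_{\Delta^2}(h)\qquad\text{for all }h.
\end{equation}
But $D(\hat h)\ge D(0)=0$. Lemma~\ref{lem} with $b=\kappa\Delta^2$ and $r=x/\Delta^2$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{pf:law}

For (a), take $x=\Delta^2$ in Theorem~\ref{thm:rate}. For (b) and (c) we use two standard facts.

\smallskip\noindent\emph{Invariance principle} \citep{prok}. For each $n$, let $U_{n1},U_{n2},\dots$ be i.i.d.\ and centered. Suppose that $b_n\to\infty$, $b_nEU_{n1}^2\to\gamma^2$ and $b_nEU_{n1}^4\to0$. Then the linearly interpolated process $x\mapsto\sum_{i\le b_nx}U_{ni}$ converges weakly to $\gamma B$ in $C[0,K]$, for every $K$.

\smallskip\noindent\emph{Uniqueness} \citep[Lemma 2.6]{kp}. A continuous Gaussian process $Z$ on $\mathbb R$ with $\Var(Z(x)-Z(y))>0$ for $x\ne y$ almost surely has at most one maximizer.

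\medskip\noindent\textbf{Reduction to the walk.} Fix $K$. By (A0) or (A5), the window $|h|\le K/\Delta^2$ eventually lies in the search range. On this window $1-w\le K\rho/c^*\to0$. Lemma~\ref{lem} gives $\max|W|=O_P(1)$ and, with \eqref{eq:R}, $\max|R|=o_P(1)$. Hence
\begin{equation}\label{eq:local}
\max_{|h|\le K/\Delta^2}|D(h)-W(h)|\stackrel P\to0.
\end{equation}

\noindent\textbf{The limit of the walk.} The process $W$ is a two-sided walk. Each step is a sum $Y=\sum_kY_k$ of independent terms, with $Y_k=-\delta_k^2/2+\delta_k\varepsilon_{kt}$ on the left and $Y_k=-\delta_k^2/2-\delta_k\varepsilon_{kt}$ on the right. These terms satisfy $E(Y_k-EY_k)^4\le C\delta_k^4$.

In regime (b), $EY/\Delta^2=-1/2$, the ratio $\Var(Y)/\Delta^2$ tends to $\gamma_L^2$ or $\gamma_R^2$, and $E(Y-EY)^4\le C\Delta^4$. Let $Z_n(x)=D(x/\Delta^2)$, interpolated linearly, and let $\hat x_n=\Delta^2\hat h$. By \eqref{eq:local} and the invariance principle with $b_n=\Delta^{-2}$, the process $Z_n$ converges weakly on every $[-K,K]$ to the process $Z$ displayed in (b). By (A3), the uniqueness statement applies to $Z$.

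In regime (c), (A7) gives
\[
\sum_{k\in\K_n}E(Y_k-EY_k)^4\le C\Delta^2\max_{k\in\K_n}\delta_k^2\to0.
\]
By (A6) and Lyapunov's theorem, $\sum_{k\in\K_n}Y_k$ converges to the normal part of the stated step. (If the limiting variance is zero, Chebyshev's inequality suffices.) The finitely many terms in $\K_0$ are independent of this sum and converge by (A5). Let $Z_n=D$ and $\hat x_n=\hat h$. By \eqref{eq:local}, $Z_n$ converges weakly to the stated walk $Z$ on every $[-K,K]\cap\mathbb Z$. The steps of $Z$ have mean $-c^2/2$. If $c_1>0$, they have densities by (A3), so ties have probability zero.

\medskip\noindent\textbf{The maximizer.} In both regimes $\hat x_n$ maximizes $Z_n$, and $Z(x)\to-\infty$ almost surely as $|x|\to\infty$. Let $F$ be closed. The set $\mathcal C_K$ of continuous paths whose maximum over $[-K,K]$ is attained in $F$ is closed in the uniform norm. By the portmanteau theorem and the rate,
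\[
\limsup_nP(\hat x_n\in F)\le\limsup_n\big[P(Z_n\in\mathcal C_K)+P(|\hat x_n|>K)\big]\le P(Z\in\mathcal C_K)+C/K.
\]
Once $[-K,K]$ contains all maximizers of $Z$, we have $Z\in\mathcal C_K$ exactly when one of them lies in $F$. So the right side tends to $P(Z\text{ has a maximizer in }F)$ as $K\to\infty$. This is \eqref{eq:ties}. When the maximizer is unique, it is the portmanteau criterion for convergence in distribution.\qed

\subsection{Proof of Theorem~\ref{thm:mrate}}\label{pf:mrate}

There is no exact identity now, so we add the observations one at a time. This is the device behind recursive residuals \citep{bde}. Inequality \eqref{eq:stab} below is the stability bound for ``follow the leader'' in online convex optimization; see \citet{hak}.

Put $D(h)=L(j)-L(s)$, and let $W(h)$ be the corresponding difference for $\sum_{t\le j}\ell_t(\theta)+\sum_{t>j}\ell_t(\eta)$. Then
\begin{equation}\label{eq:mid}
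D(h)=W(h)+(U_j-U_s)+(V_j-V_s),
\end{equation}
where
\[
U_j=\sup_\lambda\sum_{t\le j}[\ell_t(\lambda)-\ell_t(\theta)],\qquad V_j=\sup_\lambda\sum_{t>j}[\ell_t(\lambda)-\ell_t(\eta)].
\]
We analyze $U$. Reversing time gives the same statements for $V$. Throughout, $n$ is large.

Let $\vartheta_t\in\{\theta,\eta\}$ be the true parameter at time $t$. For fixed $\lambda$ put
\[
\KL_t(\lambda)=E[\ell_t(\vartheta_t)-\ell_t(\lambda)],\qquad \xi_t(\lambda)=\nabla\ell_t(\lambda)-E\nabla\ell_t(\lambda).
\]
By (M1) and (M2),
\begin{equation}\label{eq:KL}
\KL_t(\lambda)\ge\kappa\|\lambda-\vartheta_t\|^2,\qquad \|\nabla\KL_t(\lambda)\|=\|E\nabla\ell_t(\lambda)\|\le C\|\lambda-\vartheta_t\|.
\end{equation}
The $m$ blocks $\xi_{kt}(\lambda)$ of $\xi_t(\lambda)$ are independent, and
\begin{equation}\label{eq:xi}
E\|\xi_{kt}(\lambda)\|^4\le C\qquad\text{whenever }\|\lambda-\vartheta_t\|\le C\Delta.
\end{equation}
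Indeed, in the first two cases of (M3), $\nabla\ell(X_{kt},\lambda_k)$ differs from the score at the true parameter by at most $C\|G(X_{kt})\|$. In the third case, $\xi_{kt}(\lambda)$ equals that score.

\medskip\noindent\textbf{A good event.} Let $S_j=\sum_{t\le j}\nabla\ell_t(\vartheta_t)$. Choose $\zeta=\zeta_n\to0$ so slowly that $\rho=o(\zeta^2)$ and $\log(mn)=o(n\zeta^2)$. Let $\mathcal E_j$ be the event that, for all $i\le j$ and all $k$,
\[
\|S_i\|\le\zeta n\Delta,\qquad\Big\|\sum_{t\le i}[G(X_{kt})-EG(X_{kt})]\Big\|\le\zeta n.
\]
It depends only on the data up to time $j$. By Doob's inequality and a union bound,
\[
P(\mathcal E_n^c)\le C\rho/\zeta^2+Cmn\,e^{-\kappa n\zeta^2}\to0.
\]

\noindent\textbf{The fitted parameter.} Fix $j\in J$, work on $\mathcal E_j$, and put $q_j=\zeta+(j-s)_+/n$. Split $\sum_{t\le j}\ell_t=f+g$, where $f$ collects the terms with $t\le s$. By (M2), $f$ is $\kappa n$-strongly concave, and $g$ is concave with a $Cnq_j$-Lipschitz gradient. Let $a_j$ maximize $f+g$, and put $u=a_j-\theta$. Note that $\nabla f(\theta)+\nabla g(\eta)=S_j$. For either $z=\theta$ or $z=a_j$,
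\begin{align*}
0\le\langle\nabla f(a_j)+\nabla g(a_j),u\rangle
&\le\langle\nabla f(\theta)+\nabla g(z),u\rangle-\kappa n\|u\|^2\\
&\le\big(\|S_j\|+Cnq_j\|z-\eta\|\big)\|u\|-\kappa n\|u\|^2.
\end{align*}
Thus $\|u\|\le C\zeta\Delta+Cq_j\|z-\eta\|$. Take first $z=\theta$, and then $z=a_j$ together with $\Delta\le\|u\|+\|a_j-\eta\|$. This gives
\begin{equation}\label{eq:fit}
\|a_j-\theta\|\le Cq_j\Delta,\qquad\|a_j-\eta\|\ge\kappa\Delta.
\end{equation}

\noindent\textbf{One more observation.} Let $t-1,t\in J$, work on $\mathcal E_{t-1}$, and write $a=a_{t-1}$. By strong concavity, moving from $a$ to $\lambda$ lowers $\sum_{i<t}\ell_i$ by at least $\kappa n\|\lambda-a\|^2$. It raises $\ell_t$ by at most $\langle\nabla\ell_t(a),\lambda-a\rangle$. Hence
\begin{equation}\label{eq:stab}
U_t-U_{t-1}=\ell_t(a)-\ell_t(\theta)+r_t,\qquad 0\le r_t\le\frac Cn\|\nabla\ell_t(a)\|^2\le\frac Cn\big(\|\xi_t(a)\|^2+\Delta^2\big),
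\end{equation}
where the last step uses \eqref{eq:KL} and \eqref{eq:fit}.

Now condition on the data before time $t$, which fixes $a$. The difference $\ell_t(a)-\ell_t(\theta)$ has mean $\KL_t(\theta)-\KL_t(a)$ and centered part
\[
\beta_t=\int_0^1\big\langle\xi_t(\theta+y(a-\theta)),\,a-\theta\big\rangle\,dy.
\]
By \eqref{eq:xi} and independence of the blocks, $\beta_t$ has variance at most $C\|a-\theta\|^2$. For the same reasons, $\|\xi_t(a)\|^2/n$ has mean at most $Cm/n$ and variance at most $Cm/n^2$. Since $m/n\le\zeta^2\Delta^2$ and $1/n\le\zeta$, we conclude that
\begin{equation}\label{eq:step}
U_t-U_{t-1}=\KL_t(\theta)-\KL_t(a_{t-1})+\beta_t+r_t,\qquad0\le r_t\le C\zeta\Delta^2+\beta_t',
\end{equation}
where $\beta_t'$ is the centered part of $C\|\xi_t(a)\|^2/n$. Set $\beta_t=\beta_t'=0$ off $\mathcal E_{t-1}$. Then both are martingale differences with second moments at most $Cq_t^2\Delta^2$.

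\medskip\noindent\textbf{Summation.} Work on $\mathcal E_n$ and its time-reversed counterpart. By \eqref{eq:KL} and \eqref{eq:fit}, $|\KL_t(\theta)-\KL_t(a_{t-1})|\le Cq_t\Delta^2$. So on any interval containing $s$ on which $q_t\le q$,
\begin{equation}\label{eq:U}
|U_j-U_s|\le Cq\Delta^2|h|+\M_{q^2\Delta^2}(h).
\end{equation}
For $h\le0$ we may take $q=\zeta$. By symmetry, $V$ satisfies \eqref{eq:U} with $q=\zeta$ for $h\ge0$.

Let $h>0$. The steps $\ell_t(\theta)-\ell_t(\eta)$ of $W$ have mean $-\KL_t(\theta)$ and, by the argument used for $\beta_t$, variance at most $C\Delta^2$. When we insert \eqref{eq:step} into \eqref{eq:mid}, the terms $\KL_t(\theta)$ cancel, leaving
\[
D(h)\le-\sum_{t=s+1}^j\KL_t(a_{t-1})+C\zeta\Delta^2h+\M_{\Delta^2}(h).
\]
Each summand is at least $\kappa\Delta^2$, by \eqref{eq:KL} and \eqref{eq:fit}. The case $h<0$ is symmetric. Thus \eqref{eq:global} holds with probability tending to one, and Lemma~\ref{lem} finishes the proof as before.\qed

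\subsection{Proof of Theorem~\ref{thm:mlaw}}\label{pf:mlaw}

For (a), take $x=\Delta^2$ in Theorem~\ref{thm:mrate}. In (b) and (c), $\Delta$ is bounded, so (M3) holds and (SNR1) gives $m=o(n)$. Hence Section~\ref{pf:mrate} applies. Using \eqref{eq:U} for both $U$ and $V$, with $q=\zeta+K/(n\Delta^2)\to0$, we obtain \eqref{eq:local}.

It remains to examine the steps of $W$. A step to the right is a sum of independent terms
\[
Y_k=\ell(X,\theta_k)-\ell(X,\eta_k)=-\delta_k^\top\nabla\ell(X,\eta_k)+\int_0^1(1-y)\,\delta_k^\top\nabla^2\ell(X,\eta_k-y\delta_k)\,\delta_k\,dy,
\]
where $X\sim p_{\eta_k}$. The integral is at most $\|G(X)\|\|\delta_k\|^2$ in absolute value. So (M1), (M2) and (M4) give $EY_k^4\le C\|\delta_k\|^4$ and
\begin{equation}\label{eq:mom}
EY_k=-\tfrac12\delta_k^\top I(\eta_k)\delta_k+O(\|\delta_k\|^3),\qquad\Var(Y_k)=\delta_k^\top I(\eta_k)\delta_k+O(\|\delta_k\|^3).
\end{equation}
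Steps to the left satisfy the same relations with $I(\theta_k)$.

We may use $I(\theta_k)$ on the right as well. Indeed, by (M4), (M2) and Cauchy--Schwarz,
\[
\|I(\eta_k)-I(\theta_k)\|\le C\|\delta_k\|+\int\|G\|\,|p_{\eta_k}-p_{\theta_k}|\le C\|\delta_k\|+C\Big(\int\big(\sqrt{p_{\eta_k}}-\sqrt{p_{\theta_k}}\big)^2\Big)^{1/2}.
\]
The last integral is at most the Kullback--Leibler divergence $-EY_k\le C\|\delta_k\|^2$.

The error terms in \eqref{eq:mom} sum to $o(\Delta^2)$, over all $k$ in regime (b) and over $\K_n$ in regime (c). The terms in $\K_0$ converge by (M5) and the continuous mapping theorem. Hence the argument of Section~\ref{pf:law} gives the limit process $-\gamma^2|x|/2+\gamma B_x$ in (b) and the stated walk in (c). By (M2), we have $\gamma>0$ in (b), and the limiting steps in (c) have mean at most $-\kappa c^2$. The last step of Section~\ref{pf:law} therefore applies unchanged, and Brownian scaling gives the form stated in (b).\qed

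\end{document}
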